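# Minimax Rates for Nonlinear Sufficient Dimension Reduction with Discretely Observed Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax excess risk of nonlinear sufficient dimension reduction when each of $n$ curves of Besov smoothness $\alpha$ is measured with noise at $N$ random locations and the target operator is $\lambda$-Hölder. The result covers all $n$ and $N$, Euclidean and metric-space responses, and errors of unknown law with two moments. Chen, Fan and Yu obtained the rate $(\log n)^{-2\alpha\lambda}(\log\log n)^{4\alpha\lambda}$ with $N$ polynomial in $n$. We show that the best rate is $(\log n)^{-2\alpha\lambda}$, that it is attainable exactly when $N\gtrsim(\log n)^{2\alpha+1}$, and we find the optimal rate for every smaller $N$. The estimators remove the measurement error from the training objective instead of smoothing it out of each curve.

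**Keywords:** sufficient dimension reduction, functional data, measurement error, minimax rate, polynomial approximation.

## 1 Introduction

Nonlinear sufficient dimension reduction (SDR) looks for a map $f$ from a function space to $\mathbb R^d$ such that
$$Y\perp\!\!\!\perp X\mid f(X).$$
The map acts on whole curves, but it must be learned from $n$ curves that are each seen through $N$ noisy measurements. This paper asks how accurately that can be done for given $n$ and $N$.

Lee, Li and Chiaromonte (2013) formulated nonlinear SDR through $\sigma$-fields, and Li and Song (2017) treated functional predictors by kernel methods. For vector predictors, neural estimators have been based on the generalized martingale difference divergence (GMDD; Chen et al., 2024) and the Fréchet cumulative covariance (FCCov; Yuan, Wang and Yu, 2026).

Chen, Fan and Yu (2026), hereafter CFY, combined these objectives with presmoothing encoders. For curves in a ball of $B^\alpha_{2,\infty}$ and a $\lambda$-Hölder target, their Theorem 6 bounds the excess risk by
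$$(\log n)^{-2\alpha\lambda}(\log\log n)^{4\alpha\lambda}.\tag{1}$$
It requires $N\gtrsim n^{2\rho}$ up to logarithmic factors, where $n^\rho$ is the network size. It leaves open whether (1) is optimal, whether so many measurements are needed, and what can be achieved with fewer.

Minimax theory is available for neighbouring problems. With fully observed curves, Meister (2016) found the rate $(\log n)^{-2\alpha\lambda}$ for Hölder regression, and Adcock, Maier and Parhi (2026) and Liu (2026) studied Lipschitz operators. With discrete observations, phase transitions are known for functional linear regression (Yan and Yao, 2026) and for classification from noiseless grids under coordinatewise smoothness (Wang, Tian and Cao, 2026). Guha Niyogi and Dey (2026) study regression on contaminated covariates in Banach spaces. None of these gives the joint rate in $n$ and $N$ for a general Hölder target with noisy point measurements.

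We obtain that rate for the SDR risk, with matching bounds and no logarithmic gap. A polynomial in the coordinates of a curve can be estimated without bias from the measurements. We spread the available degree over the resolution levels so that approximation is accurate while the variance remains a small power of $n$. When $N<\log n$, a second construction uses independence of the errors to work with degrees larger than $N$.

Several ingredients come from earlier work. Debiasing an objective is the corrected-score idea of Stefanski (1989) and Nakamura (1990). Pairing polynomial approximation with moment matching follows Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2020). That pairing was used to learn mixing distributions from repeated observations by Li et al. (2015), Tian, Kong and Valiant (2017), and Vinayak et al. (2019). The binomial-mixture rates $N^{-1}$ and $(N\log n)^{-1/2}$ are one-dimensional counterparts of two of our terms. Polynomial approximation on a single ball is due to Newman and Shapiro (1964). Recovering an error law from replicates is due to Kotlarski (1967) and Li and Vuong (1998).

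Section 2 states the model and Section 3 the debiased objective. Section 4 describes two encoders, Section 5 gives the minimax theorem, and Section 6 concludes. All proofs are in the appendices.

We write $\ell=\log n$ and assume $n\ge12$. The symbol $|\cdot|$ is the Euclidean norm. The constants $c$, $C$ and those in $\lesssim$ and $\asymp$ depend only on fixed model parameters.

## 2 Functional nonlinear SDR

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $X\in L_2([0,1])$ and $Y$ lies in a metric space with at least two points. For $f\in\mathcal L_2(P_X)^d$, put $\bar f=f-Ef(X)$ and, with $\eta>0$,
$$\mathcal E(f)=-E\{\bar f(X_1)^\top\bar f(X_2)\,\mathcal K(Y_1,\dots,Y_4)\}+\eta\|\operatorname{var}f(X)-I_d\|_F^2.\tag{2}$$
The GMDD objective has $\mathcal K=-\kappa(Y_1,Y_2)$, where the kernel $\kappa$ is bounded, symmetric, nonnegative, zero on the diagonal and not identically zero. The FCCov objective has $\mathcal K=\prod_{i=1}^2\mathbf 1\{d_Y(Y_i,Y_3)<d_Y(Y_i,Y_4)\}$. The sign in (2) is that of the training objectives in Section 3 of CFY. As in CFY, the risk evaluates the fitted operator on complete curves.

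**Assumption 1.** (i) $X$ takes values in $H_X=\{x:\|x\|_{B^\alpha_{2,\infty}}\le1,\ \|x\|_\infty\le B\}$. (ii) $\mathcal E$ has a minimizer $f_0$ whose components $f_{0a}$ satisfy $|f_{0a}|\le\mathsf L$ and $|f_{0a}(x)-f_{0a}(x')|\le C_f\|x-x'\|_{L_2}^\lambda$ on the support of $X$.

For $\alpha>1/2$, the uniform bound follows from the Besov bound. For $\alpha\le1/2$ it is an extra condition, which Corollary 1 removes for the fastest rate. No eigengap is assumed. By McShane's extension theorem and truncation, we may suppose that the bounds in (ii) hold on all of $L_2([0,1])$.

We observe $Y_i$ and $(t_{ij},X_{ij})$ for $j\le N$, where $X_{ij}=X_i(t_{ij})+\varepsilon_{ij}$. The $t_{ij}$ are independent, uniform on $[0,1]$ and independent of $(X_i,Y_i)$. Subjects are independent and identically distributed.

**Assumption 2.** For a fixed $\sigma>0$, one of the following holds.

- **(I)** The errors are i.i.d. and independent of everything else. Their law is unknown, with mean zero and variance at most $\sigma^2$.
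- **(C)** Given $(X_i,Y_i)$, the pairs $(t_{ij},\varepsilon_{ij})$ are i.i.d. Given $(X_i,Y_i,t_{ij})$, the error has mean zero and variance at most $\sigma^2$.

Model (I) is that of CFY. Model (C) contains it and allows the error law to depend on the curve.

## 3 Debiased functional nonlinear SDR architecture

**Definition 1.** A *scheme* consists of a normed space $\mathcal V$ of dimension $D$ and two linear maps. The first sends $p\in\mathcal V$ to a functional $p^\circ$ on $H_X$. The second sends $p$ to a statistic $\hat p$ of $\lfloor N/2\rfloor$ measurements of one curve. The scheme has bias $\beta$ and variance $V\ge1$ if, whenever $\|p\|\le1$,
$$|p^\circ|\le1,\qquad |E(\hat p\mid X,Y)-p^\circ(X)|\le\beta,\qquad E(\hat p^2\mid X,Y)\le V.$$

Let $\mathcal H=\{p\in\mathcal V^d:\max_a\|p_a\|\le\mathsf L\}$. For $p\in\mathcal H$, compute $\hat p_i$ and $\hat p_i'$ from two disjoint halves of the measurements of curve $i$. Put $\hat\Sigma_{ik}=\frac12(\hat p_i-\hat p_k)(\hat p_i'-\hat p_k')^\top$ and
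$$\Psi(p)=-(\hat p_1-\hat p_5)^\top(\hat p_2-\hat p_6)\,\mathcal K(Y_1,\dots,Y_4)+\eta\operatorname{tr}\{(\hat\Sigma_{12}-I_d)^\top(\hat\Sigma_{34}-I_d)\}.$$
Let $\widehat{\mathcal E}(p)$ be the average of $\Psi(p)$ over disjoint groups of six subjects. The estimator is $\hat f=p^\circ$ for a minimizer $p$ of $\widehat{\mathcal E}$ over $\mathcal H$.

**Proposition 1.** *Under Assumptions 1 and 2,*
$$E\{\mathcal E(\hat f)-\mathcal E(f_0)\}\lesssim\inf_{p\in\mathcal H}E|p^\circ(X)-f_0(X)|^2+\beta+D^4V^2n^{-1/2}.$$

Our rates are logarithmic in $n$, so $D$ and $V$ may be as large as a small power of $n$.

## 4 Two encoders and their approximation results

### 4.1 Orthonormal encoder

#### 4.1.1 Method

Take orthonormal functions $\psi_{ji}$ in blocks $j=0,\dots,J$ of sizes $m_j$. The encoder is $Q(x)=(u_0(x),\dots,u_J(x))$, where $u_{ji}(x)=\langle x,\psi_{ji}\rangle$. Suppose that on $H_X$ we have $|u_j(x)|\le R_j$, and that $x$ is within $L_2$ distance $T$ of the span of these functions.

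Given integers $k_j\ge1$, let $\mathcal V$ consist of the polynomials of degree at most $k_j$ in block $j$. Its norm is the supremum over $\mathcal D=\{u:|u_j|\le2R_j\text{ for all }j\}$. Set $p^\circ=p\circ Q$, $K=\sum_jk_j$ and $\bar N=\lfloor N/2\rfloor$.

A measurement $(t_\nu,W_\nu)$ of $x$ gives the vector $\hat u^{(\nu)}=(W_\nu\psi_{ji}(t_\nu))_{j,i}$, whose mean is $Q(x)$. If $K\le\bar N$, define
$$\hat p=\sum_{k=0}^K\frac{(\bar N-k)!}{\bar N!}\sum_{\nu_1<\dots<\nu_k\le\bar N}\nabla^kp(0)[\hat u^{(\nu_1)},\dots,\hat u^{(\nu_k)}].\tag{3}$$

Our main choice is the interval wavelet basis of Cohen, Daubechies and Vial (1993), with smoothness and number of vanishing moments at least $s_0=\lfloor\alpha\rfloor+1$. Its blocks are the resolution levels, and we use the following standard properties.

- $m_j\asymp2^j$, and we may take $m_0>d$.
- At level $j$, the supports have length $\lesssim2^{-j}$ and bounded overlap.
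- $\|\psi_{ji}^{(s)}\|_\infty\lesssim2^{j(s+1/2)}$ for $s\le s_0$.
- $\|x\|_{B^\alpha_{2,\infty}}\asymp\sup_j2^{j\alpha}|u_j(x)|$.

For this basis we take $R_j=C2^{-j\alpha}$ and $T=C2^{-J\alpha}$.

#### 4.1.2 Approximation rates

Define
$$\Delta^2=T^2+\sum_j\Big(\frac{R_jm_j}{k_j}\Big)^2,\qquad \mathcal C_1=\sum_jm_j\log\Big(2+\frac{k_j}{m_j}\Big),\qquad \mathcal C_2=\sum_jk_j\log\Big(1+\frac{k_j}{NR_j^2}\Big).$$
Since $D=\prod_j\binom{m_j+k_j}{m_j}$, we have $\log D\lesssim\mathcal C_1$.

**Proposition 2.** *If $F:\mathcal D\to[-\mathsf L,\mathsf L]$ is $\lambda$-Hölder with constant $C_F$, then some $p\in\mathcal V$ has $\|p\|\le\mathsf L$ and $\|p-F\|_\infty\lesssim C_F\Delta^\lambda$. In particular, $\inf_{p\in\mathcal H}\sup_{H_X}|p^\circ-f_0|\lesssim\Delta^\lambda$.*

**Proposition 3.** *Under (C), if $K\le N/2$, the scheme (3) has $\beta=0$ and $\log V\lesssim\mathcal C_1+\mathcal C_2$.*

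### 4.2 Sine encoder

#### 4.2.1 Method

Formula (3) requires $K\le N/2$. Under (I), with $\alpha\ge1$, this restriction can be lifted. Use wavelets and the same space $\mathcal V$. Now let $\bar N\le N/2$ be a multiple of $s_0$ with $2^J\le2\bar N$.

Divide $[0,1]$ into $\bar N$ equal intervals. Let $\mathsf E$ be the event that each interval contains one of the first $\bar N$ design points in its middle half. On $\mathsf E$, let $I_tx$ interpolate $x$ at these points by a polynomial of degree less than $s_0$ on each successive group of $s_0$ intervals. With a small constant $c$, define
$$\omega_j=c2^{-j/2}\min(1,\bar N/K),\qquad v_{ji}(x,t)=\omega_j^{-1}\sin\{\omega_ju_{ji}(I_tx)\},\qquad p^\circ(x)=E\{p(v(x,t))\mid\mathsf E\}.$$
Then $p(v(x,t))$ is a trigonometric sum in the values $x(t_\nu)$ with bounded frequencies. It can be deconvolved using the characteristic function of the errors near zero, which we estimate from $\lfloor n/2\rfloor$ reserved subjects.

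#### 4.2.2 Approximation rates

Put $\mathcal C_3=\bar N+\sum_jk_j\{j+\log(2+K/\bar N)\}$.

**Proposition 4.** *Under (I), with $\alpha\ge1$, we have $\inf_{p\in\mathcal H}\sup_{H_X}|p^\circ-f_0|\lesssim\Delta^\lambda$. Conditionally on the reserved subjects, there is a scheme for $p^\circ$ with $\log V\lesssim\mathcal C_1+\mathcal C_3$. Its bias satisfies $E\beta\lesssim n^{-1/4}e^{C(\mathcal C_1+\mathcal C_3)}$.*

## 5 Generalization analysis

Combining the four propositions gives
$$E\{\mathcal E(\hat f)-\mathcal E(f_0)\}\lesssim\Delta^{2\lambda}+n^{-1/4}e^{C(\mathcal C_1+\mathcal C)}.\tag{4}$$
Here $\mathcal C=\mathcal C_2$ for the orthonormal encoder, provided $K\le N/2$, and $\mathcal C=\mathcal C_3$ for the sine encoder. The rate is found by making $\Delta$ small subject to $\mathcal C_1+\mathcal C\le c\ell$.

Put $\Lambda=\log(2+\ell^{2\alpha+1}/N)$ and define $a_N$ and $b_{n,N}$ by the following table.

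| Case | $a_N$ under (I) | $a_N$ under (C) | $b_{n,N}$ |
|---|---|---|---|
| $\alpha<1$ | $N^{-\alpha}$ | $N^{-\alpha}$ | $(\Lambda/\ell)^\alpha$ |
| $\alpha=1$ | $N^{-1}$ | $N^{-1}\log^{3/2}(2N)$ | $\Lambda^{5/2}/\ell$ |
| $\alpha>1$, $N\ge\ell$ | $N^{-\alpha}$ | $N^{-1}$ | $\ell^{-\alpha}+\ell^{-1}(\ell/N)^{(\alpha-1)/(2\alpha)}$ |
| $\alpha>1$, $N<\ell$ | $N^{-\alpha}$ | $N^{-1}$ | $\ell^{-1}\log(1+\ell/N)$ |

Let $\mathcal R_{n,N}=\inf_{\hat f}\sup E\{\mathcal E(\hat f)-\mathcal E(f_0)\}$. The infimum is over all estimators, and the supremum is over all laws satisfying Assumption 1 and the chosen error model.

**Theorem 1.** *Let $\alpha>0$, $0<\lambda\le1$, $n\ge12$ and $N\ge1$. For either objective and either error model,*
$$\mathcal R_{n,N}\lesssim(a_N+b_{n,N})^{2\lambda}.$$
*If $C_f$ and $\mathsf L$ exceed a constant depending only on the other fixed parameters, then*
$$\mathcal R_{n,N}\asymp(a_N+b_{n,N})^{2\lambda}.$$
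*Under (I), the lower bound holds even when the errors are known to be Gaussian with variance $\sigma^2$.*

The condition on $C_f$ and $\mathsf L$ leaves room for components of unit variance. The term $a_N$ measures what $N$ measurements cannot identify, however large $n$ is. The term $b_{n,N}$ measures what is too costly to estimate from $n$ subjects.

In every case, $\mathcal R_{n,N}\asymp(\log n)^{-2\alpha\lambda}$ if and only if $N\gtrsim(\log n)^{2\alpha+1}$. This removes the iterated logarithm from (1) and replaces the polynomial sampling requirement by the exact one. Moreover, the risk tends to zero whenever $n$ and $N$ both diverge, at any relative speed.

Below the threshold, the rate is better than the reconstruction of individual curves suggests. Take $\alpha>1$ and $N\asymp\log n$. The classical error $N^{-\alpha/(2\alpha+1)}$ for one curve would lead to the bound $N^{-2\alpha\lambda/(2\alpha+1)}$, whereas the minimax risk is of order $N^{-2\lambda}$. The two error models can give different rates only when $\alpha\ge1$ and $N<\log n$.

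**Corollary 1.** *(i) Fix $\rho>0$. Under (C), and under (I) if $\alpha<1$ or $N\ge\ell$, the rate is attained by an operator $h\circ Q$. Here $Q$ is the wavelet encoder of dimension $O(\log n)$, and $h$ is a ReLU network with $O(n^\rho)$ nonzero parameters.*

*(ii) If $\alpha\le1/2$ and the condition $\|x\|_\infty\le B$ is dropped, the rate $(\log n)^{-2\alpha\lambda}$ is still attained whenever $N\ge(\log n)^{2\alpha+2}$.*

Bound (4) also applies to smoother curves. For the unit ball of a Gaussian reproducing kernel Hilbert space, Theorem 7 of CFY gives the rate $\exp(-c\sqrt{\log n})$ with $N$ polynomial in $n$. The next result improves the order of the exponent and needs only $N=n^{o(1)}$.

**Corollary 2.** *Replace $H_X$ by the unit ball of the Hilbert space with kernel $\exp\{-(s-t)^2/\gamma^2\}$. Under (C), if $N\ge\exp(C\sqrt{\ell\log\ell})$, then $\mathcal R_{n,N}\lesssim\exp(-c\sqrt{\ell\log\ell})$.*

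## 6 Conclusion

We have determined the minimax excess risk of nonlinear functional SDR over Besov balls at every sampling frequency. The estimators are not the presmoothing estimators of CFY, and their tuning uses $\alpha$. The sine-encoder estimator averages over designs, and we do not claim that it is a feedforward network. Efficient minimization of the nonconvex criterion, adaptation to $\alpha$, and the eigenvalue-decay classes that CFY treat by functional principal components are not addressed here.

## Appendix A. Proof of Proposition 1

Each term of $\Psi$ is a product of at most four statistics from distinct half-curves, and these are independent given the $(X_i,Y_i)$. Hence $E\Psi(p)$ equals (2) with $f(X)$ replaced by $E(\hat p\mid X,Y)$. The excess risk is bounded, so we may assume $\beta\le1$. Then $|E\Psi(p)-\mathcal E(p^\circ)|\lesssim\beta$ on $\mathcal H$.

By Auerbach's lemma, $\mathcal V$ has a basis of unit vectors in which all coordinates of $p$ are at most $\|p\|$ in modulus. In these coordinates, $\Psi$ is a polynomial with $O(D^4)$ random coefficients, each with second moment $O(V^4)$. Averaging each coefficient over the groups gives
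$$E\sup_{p\in\mathcal H}|\widehat{\mathcal E}(p)-\mathcal E(p^\circ)|\lesssim\beta+D^4V^2n^{-1/2}.$$

Finally, put $g=p^\circ-f_0$. The function $s\mapsto\mathcal E(f_0+sg)$ is a quartic minimized at zero, so its linear coefficient vanishes. Since $f_0$, $g$ and $\mathcal K$ are bounded, Cauchy–Schwarz bounds its higher coefficients by $CE|g(X)|^2$. Thus $\mathcal E(p^\circ)-\mathcal E(f_0)\lesssim E|g(X)|^2$, and the claim follows because $\hat f$ minimizes $\widehat{\mathcal E}$. ∎

## Appendix B. Proofs for the orthonormal encoder

**Proof of Proposition 2.** We first construct a Markov kernel $u\mapsto Z$ on the unit ball of $\mathbb R^m$ with two properties: $E|Z-u|^2\lesssim(m/k)^2$, and $u\mapsto EF(Z)$ is a polynomial of degree at most $k$ for every bounded $F$. For $k<8$, take $Z=0$. Otherwise put $s=\lfloor k/4\rfloor$ and $\mu=(m-1)/2$.

Let $P_i$ be the orthonormal polynomials for the law of one coordinate $t$ of a uniform point on the sphere $S^m$. They are Gegenbauer polynomials and satisfy
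$$tP_i=e_{i+1}P_{i+1}+e_iP_{i-1},\qquad 4e_i^2=1-\frac{\mu(\mu-1)}{(i+\mu)(i+\mu-1)}\quad(i\ge2).$$
Hence $2e_i\ge1-\mu^2/s^2$ for $i>s$. Let $q$ be the square of $\sum_{i=1}^{s-1}\sin(\pi i/s)P_{s+i}$, normalized so that $Eq(t)=1$. Its degree is at most $k$, and the recurrence gives
$$E\{tq(t)\}\ge\cos(\pi/s)\min_{i>s}2e_i\ge1-Cm^2/k^2.$$

Put $\tilde u=(u,\sqrt{1-|u|^2})$. Draw $z\in S^m$ with density $q(\tilde u^\top z)$, and let $Z$ be its first $m$ coordinates. Then $E|Z-u|^2\le2-2E\{tq(t)\}\lesssim(m/k)^2$. Symmetrizing the density in $z_{m+1}$ removes odd powers of the square root, so $EF(Z)$ is a polynomial in $u$ of degree at most $k$.

Apply rescaled kernels independently in each block, and put $p(u)=EF(Z)$. Then $p\in\mathcal V$ and $\|p\|\le\mathsf L$. Jensen's inequality gives $|p-F|\le C_F(E|Z-u|^2)^{\lambda/2}\lesssim C_F\Delta^\lambda$. For the last assertion, take $F(u)=f_{0a}(\sum u_{ji}\psi_{ji})$ and add the truncation error $C_fT^\lambda$. ∎

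**Lemma 1.** *If $\|p\|\le1$, $|u_j|\le R_j$ for all $j$, and $z$ is a complex vector, then*
$$|p(u+z)|\le\prod_j(1+4|z_j|/R_j)^{2k_j}.$$

*Proof.* By the Bernstein–Walsh inequality, a polynomial of degree $k$ bounded by one on $[-1,1]$ has modulus at most $(|w|+\sqrt{1+|w|^2})^k\le(1+2|w|)^k$ at $w\in\mathbb C$. Let $g_j$ and $g_j'$ be vectors of length $R_j/2$ along $\operatorname{Re}z_j$ and $\operatorname{Im}z_j$. The polynomial $p((u_j+w_jg_j+w_j'g_j')_j)$ is bounded by one when all $w_j,w_j'\in[-1,1]$. Apply the inequality to each variable in turn, at $w_j=2|\operatorname{Re}z_j|/R_j$ and $w_j'=2\mathrm i|\operatorname{Im}z_j|/R_j$. ∎

**Proof of Proposition 3.** Condition on $(X,Y)$, let $\|p\|\le1$, and put $u=Q(X)$. The vectors $\hat u^{(\nu)}$ are i.i.d. with mean $u$. By orthonormality, their covariance is at most $\tau^2I$, where $\tau^2=B^2+\sigma^2$.

Expression (3) is symmetric, affine in each $\hat u^{(\nu)}$, and equal to $p$ on the diagonal. By polarization, these properties determine it. We may therefore replace $\nabla^kp(0)$ by $\nabla^kp(u)$ and $\hat u^{(\nu)}$ by $\hat u^{(\nu)}-u$. The summands are then orthogonal, and $E\hat p=p(u)$.

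Put $s=e\tau^2/\bar N$. Since $\bar N!/(\bar N-k)!\ge(\bar N/e)^k$,
$$E\hat p^2\le\sum_k\frac{(\bar N-k)!}{\bar N!\,k!}\tau^{2k}\|\nabla^kp(u)\|_F^2\le\sum_\xi\frac{s^{\|\xi\|_1}}{\xi!}\{\partial^\xi p(u)\}^2=E|p(u+\sqrt s\,G)|^2.$$
Here $\xi$ ranges over multi-indices and $G$ is standard complex Gaussian. The last equality holds because the monomials $G^\xi$ are orthogonal with squared norms $\xi!$.

Now apply Lemma 1. The blocks $G_j$ are independent, and $Ee^{|G_j|^2/2}=2^{m_j}$. With $\theta_j=4\sqrt{sk_j}/R_j$,
$$E(1+4\sqrt s|G_j|/R_j)^{4k_j}\le2^{m_j}\exp\Big[k_j\sup_{y\ge0}\{4\log(1+\theta_jy)-y^2/2\}\Big].$$
The supremum is at most $8\theta_j^2$ if $\theta_j\le1$, and at most $4\log\theta_j+8$ otherwise. In both cases it is $O(\log(1+\theta_j^2))$. Multiplying over $j$ proves the result. ∎

## Appendix C. Proof of Proposition 4

*Approximation.* On $\mathsf E$, write $I_tx=\sum_\nu x(t_\nu)L_\nu$. The nodes are $1/(2\bar N)$-separated. Hence the $L_\nu$ are uniformly bounded, with supports of length $s_0/\bar N$ and bounded overlap.

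Let $x_j$ be the level-$j$ part of $x\in H_X$. If $2^j\le\bar N$, the usual interpolation estimate gives
$$\|x_j-I_tx_j\|_{L_2}\lesssim\bar N^{-s_0}\|x_j^{(s_0)}\|_{L_2}\lesssim(2^j/\bar N)^{s_0}2^{-j\alpha}.$$
If $2^j>\bar N$, each wavelet meets $O(1)$ nodes, so
$$\|I_tx_j\|_{L_2}^2\lesssim\bar N^{-1}\sum_\nu x_j(t_\nu)^2\lesssim(2^j/\bar N)2^{-2j\alpha}.$$
Since $1/2<\alpha<s_0$, summing over $j$ gives $\|x-I_tx\|_{L_2}\lesssim\bar N^{-\alpha}\lesssim T$. After enlarging the constant in $R_j$, we have $|v_j|\le|u_j(I_tx)|\le R_j$ for $j\le J$. In particular, $|p^\circ|\le\|p\|$.

Choose $c$ so that $\omega_jR_j\le1/4$. The coordinatewise map $v_{ji}\mapsto\omega_j^{-1}\arcsin(\omega_jv_{ji})$ is then 2-Lipschitz on $\mathcal D$ and recovers $Q(I_tx)$. Apply Proposition 2 to
$$F(v)=f_{0a}\Big(\sum_{j,i}\omega_j^{-1}\arcsin(\omega_jv_{ji})\psi_{ji}\Big).$$
This gives $|p(v(x,t))-f_{0a}(x)|\lesssim\Delta^\lambda$ on $\mathsf E$. Averaging over $t$ proves the first claim.

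*Trigonometric expansion.* Let $\|p\|\le1$. As a function of the angles $\omega_ju_{ji}(I_tx)$, the quantity $p(v)$ is a trigonometric polynomial. Its frequencies $\xi$ satisfy $\|\xi_j\|_1\le k_j$, so there are at most $2^{\sum m_j}D$ of them. Each coefficient $c_\xi$ is bounded by the supremum of $|p(v)|$ over $|v_{ji}|\le1/\omega_j$. Lemma 1 therefore gives
$$\sum_\xi|c_\xi|\le2^{\sum m_j}D\prod_j\Big(1+\frac{4\sqrt{m_j}}{\omega_jR_j}\Big)^{2k_j}\le e^{C(\mathcal C_1+\mathcal C_3)}.$$
Moreover,
$$p(v(x,t))=\sum_\xi c_\xi\prod_\nu e^{\mathrm ia_{\xi\nu}x(t_\nu)},\qquad a_{\xi\nu}=\Big\langle L_\nu,\sum_{j,i}\xi_{ji}\omega_j\psi_{ji}\Big\rangle.$$
We have $|a_{\xi\nu}|\lesssim\bar N^{-1}\sum_jk_j\omega_j2^{j/2}\le c$. Decrease $c$ so that $|a_{\xi\nu}|\le a_0=(B^2+\sigma^2)^{-1/2}$.

*The error law.* Let $\phi$ be the characteristic function of $\varepsilon$. For $|a|\le a_0$, we have $\operatorname{Re}\phi(a)\ge1/2$. Hence $g(a)=E(\varepsilon e^{\mathrm ia\varepsilon})/\phi(a)$ satisfies $|g|\le2\sigma$ and $\phi(a)=\exp(\mathrm i\int_0^ag)$.

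Let $\mathsf F=\{|t_1-t_2|\le n^{-1/2}\}$, an event of probability at least $n^{-1/2}$. Put
$$M_0(a)=E(e^{\mathrm iaW_1}\mid\mathsf F),\qquad M_1(a)=E\{(W_1-W_2)e^{\mathrm iaW_1}\mid\mathsf F\}.$$
Then $\operatorname{Re}M_0\ge1/2$. Since $\alpha\ge1$, the curves are uniformly $1/2$-Hölder, and independence of the errors gives $M_1=gM_0+O(n^{-1/4})$.

Sample means over the reserved subjects, weighted by $\mathbf 1_{\mathsf F}/P(\mathsf F)$, estimate $M_0(a)$ and $M_1(a)$ with root mean squared error $O(n^{-1/4})$. Let $\hat g$ be $\hat M_1/\hat M_0$ projected onto the disc of radius $2\sigma$, with $\hat g=0$ if $\hat M_0=0$. Distinguishing whether $|\hat M_0-M_0|\le1/4$ gives
$$|\hat g-g|\lesssim|\hat M_1-gM_0|+|\hat M_0-M_0|.$$
Thus $U=\int_{-a_0}^{a_0}|\hat g-g|$ satisfies $EU\lesssim n^{-1/4}$ and $U\le8$. Put $\hat\phi(a)=\exp(\mathrm i\int_0^a\hat g)$, so that $|\hat\phi|\ge e^{-2}$.

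*The statistic.* Define
$$\hat p=\frac{\mathbf 1_{\mathsf E}}{P(\mathsf E)}\operatorname{Re}\sum_\xi c_\xi\prod_{\nu\le\bar N}\frac{e^{\mathrm ia_{\xi\nu}W_\nu}}{\hat\phi(a_{\xi\nu})}.$$
Since $P(\mathsf E)=\bar N!/(2\bar N)^{\bar N}\ge(2e)^{-\bar N}$, we have $|\hat p|\le e^{C(\mathcal C_1+\mathcal C_3)}$. With $\phi$ in place of $\hat\phi$, the statistic would be unbiased for $p^\circ(X)$. Finally,
$$\Big|\prod_\nu\frac{\phi(a_{\xi\nu})}{\hat\phi(a_{\xi\nu})}-1\Big|\le e^{\bar NU}-1\le\bar NUe^{8\bar N},$$
so $\beta\le Ue^{C(\mathcal C_1+\mathcal C_3)}$. ∎

## Appendix D. Upper bounds

Put $\delta=A(a_N+b_{n,N})$ for a large constant $A$. The implicit constants in D.1 and D.2 do not depend on $A$. If $\delta>s_0^{-\alpha}$, the estimator $\hat f=0$ suffices. Otherwise choose $J$ maximal subject to $r=2^J\le\delta^{-1/\alpha}$. Since $b_{n,N}\gtrsim\ell^{-\alpha}$, we have $r\lesssim A^{-1/\alpha}\ell$.

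Write $m=2^j$ and take
$$k_j=\lceil m^{1-\alpha}/(\delta w_j)\rceil,$$
with weights to be chosen so that $\sum_jw_j^2\lesssim1$ and $w_j\ge(m/r)^\theta$ for a fixed $\theta>0$. Since $m^{1-\alpha}/\delta\ge m$, rounding changes $k_j$ by at most a constant factor. It follows that
$$\Delta\lesssim\delta,\qquad k_j/m_j\lesssim(r/m)^{\alpha+\theta},\qquad\mathcal C_1\lesssim r.$$
We show that $\mathcal C/\ell$, and for the orthonormal encoder also $K/N$, become arbitrarily small as $A$ grows. For large $A$, the last term of (4) is then at most $n^{-1/8}\lesssim b_{n,N}^{2\lambda}$, which proves the upper bound.

### D.1 Model (C)

*Case $\alpha<1$.* Take $w_j=(m/r)^\theta$ with $\theta=(1-\alpha)/2$. Then $k_j\asymp r(m/r)^\theta$, so $K\lesssim r\le A^{-1/\alpha}N$. Also $k_j/(NR_j^2)\lesssim\ell^{2\alpha+1}/N$, which gives $\mathcal C_2\lesssim r\Lambda\le A^{-1/\alpha}\ell$.

In the other two cases, put $m_*=(N\delta)^{1/(1+\alpha)}\ge1$ and $y=m/m_*$.

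*Case $\alpha>1$.* With $\theta=\min(1,\alpha-1)/2$, take
$$w_j=(m/r)^\theta+m^{-\theta}+\min(y,1/y)^\theta.$$
The second term gives $k_j\lesssim m^{1-\alpha+\theta}/\delta$, so $K\lesssim1/\delta\le N/A$. Put $k_*=m_*^{1-\alpha}/\delta=Nm_*^{-2\alpha}$. The third term gives
$$k_j\lesssim k_*y^{1-\alpha}\max(y,1/y)^\theta,\qquad k_j/(NR_j^2)\lesssim y^{1+\alpha}\max(y,1/y)^\theta.$$
Level $j$ therefore contributes to $\mathcal C_2$ at most $Ck_*y^{2-2\theta}$ if $y\le1$, and at most $Ck_*y^{1-\alpha+\theta}\log(2+y)$ if $y>1$. Both bounds are summable over dyadic $y$, so $\mathcal C_2\lesssim k_*$.

We have $N\delta\ge A(N/\ell)^{(\alpha+1)/(2\alpha)}$. This follows from $b_{n,N}$ if $N\ge\ell$, and from $a_N$ otherwise. Hence $k_*\le A^{-2\alpha/(1+\alpha)}\ell$.

*Case $\alpha=1$.* Put $\Gamma=\log(2+r/m_*)$. There are $O(\Gamma)$ levels with $y\ge1$. From $r\le1/\delta\lesssim\min(\ell,N)$ we get $\Gamma\lesssim\Lambda$ and $\Gamma\lesssim\log(2N)$. Take
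$$w_j=(m/r)^{1/2}+\Gamma^{-1/2}\min(1,y)^{1/2}.$$
Then $k_j\lesssim\Gamma^{1/2}\delta^{-1}\max(1,1/y)^{1/2}$. Since $N\delta\gtrsim A\Gamma^{3/2}$,
$$K\lesssim\Gamma^{3/2}/\delta+N\Gamma^{1/2}(N\delta)^{-3/4}\lesssim A^{-3/4}N.$$
Also $k_j/(NR_j^2)\lesssim\Gamma^{1/2}y^2\max(1,1/y)^{1/2}$. A level with $y<1$ contributes $O(\Gamma y/\delta)$ to $\mathcal C_2$, and every other level contributes $O(\Gamma^{3/2}/\delta)$. Thus $\mathcal C_2\lesssim\Gamma^{5/2}/\delta\lesssim\ell/A$.

### D.2 Model (I)

If $\alpha<1$ or $N\ge\ell$, the two models have rates of the same order, and D.1 applies. To see this for $\alpha=1$, note that $N^{-1}\log^{3/2}(2N)\lesssim\Lambda^{5/2}/\ell$, treating $\ell\le N\le\ell^2$ and $N>\ell^2$ separately.

Now let $\alpha\ge1$ and $N<\ell$, and use the sine encoder. Let $\bar N$ be the largest multiple of $s_0$ not exceeding $NA^{-1/\alpha}$. Since $NA^{-1/\alpha}\ge\delta^{-1/\alpha}\ge s_0$, we have $r\le2\bar N$ and $\bar N\asymp NA^{-1/\alpha}\le\ell A^{-1/\alpha}$. Take the weights of D.1 with $m_*$ replaced by $1$.

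If $\alpha>1$, then $k_j\lesssim2^{j(1-\alpha+\theta)}/\delta$ and $\delta\bar N\gtrsim N/\ell$. Therefore
$$\mathcal C_3-\bar N\lesssim\delta^{-1}\log(2+\ell/N)\lesssim\ell/A.$$
If $\alpha=1$, then $\Gamma=\log(2+r)\lesssim\Lambda$ and $K\lesssim\Gamma^{3/2}/\delta$. Both $j$ and $\log(2+K)$ are $O(\Gamma)$, so $\mathcal C_3-\bar N\lesssim\Gamma^{5/2}/\delta\lesssim\ell/A$. ∎

### D.3 The corollaries

**Proof of Corollary 1.** (i) Choose $A$ so large that $D\le n^{\rho/2}$. The degree $K$ is bounded by a power of $\ell$. In the variables $u_{ji}/R_j\in[-1,1]$, Lemma 1 and Cauchy's estimate bound the coefficients of the fitted polynomial by $e^{\ell^C}$.

A ReLU network with $O(\log(1/\xi))$ parameters approximates multiplication on $[-1,1]^2$ within $\xi$ (Yarotsky, 2017, Proposition 3). Chain such networks for each monomial, clipping to $[-1,1]$ after each product. This approximates the fitted polynomial within $1/n$ using $O(D\ell^C)$ parameters, and the risk changes by $O(1/n)$.

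(ii) The bound $B$ enters D.1 only through $\tau^2$ in Proposition 3. For a unit vector $g$, we have $\|\sum g_{ji}\psi_{ji}\|_\infty^2\lesssim r$, and $EW_\nu^2\lesssim1$. We may therefore take $\tau^2\lesssim r\lesssim\ell$, which replaces $N$ by $N/\ell$ in $\mathcal C_2$. Use the degrees chosen in D.1 for $N=\lceil\ell^{2\alpha+1}\rceil$. ∎

**Proof of Corollary 2.** We may assume $n$ is large. The reproducing property gives $\|x\|_\infty\le1$ and
$$\|x^{(m)}\|_\infty\le\gamma^{-m}\{(2m)!/m!\}^{1/2}\le(2/\gamma)^m\sqrt{m!}.$$
Use one block, formed by the first $m$ orthonormal Legendre polynomials, with $R_0=1$. Taylor expansion at $1/2$ allows $T=\gamma^{-m}/\sqrt{m!}$.

With $k_0=\lceil m/T\rceil$, we have $\Delta\lesssim T$ and $\mathcal C_1\lesssim m^2\log m$. If $N\ge2k_0^2$, then $K\le N/2$ and $\mathcal C_2\le1$. Apply (4) with $m=\lfloor c\sqrt{\ell/\log\ell}\rfloor$ for a small $c$. Both $\log(1/T)$ and $\log k_0$ are of order $\sqrt{\ell\log\ell}$. ∎

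## Appendix E. Lower bounds

Let $\mathcal Z$ be the set of functions in $\frac12H_X$ whose level-zero wavelet coefficients vanish.

### E.1 Reduction to testing

Let $\zeta_0,\dots,\zeta_d$ be independent uniform signs, and let $Z$ be independent of them with finite support in $\mathcal Z$. Put $X=c\sum_{a=0}^d\zeta_a\psi_{0,a+1}+Z$, with $c$ small enough that $X\in H_X$.

Let $h$ be a $\pm1$-valued function on the support of $Z$ that takes different values only at points at least $\delta\le1$ apart. With $\sin\vartheta=\delta^\lambda/2$ and $\cos\vartheta>0$, define
$$e_h=\zeta_1\cos\vartheta+\zeta_0h(Z)\sin\vartheta,\qquad P(S=\pm1\mid X)=\tfrac12\pm\tfrac14e_h.$$
Let $Y=y_S$ for two distinct points $y_\pm$, chosen with $\kappa(y_+,y_-)>0$ in the GMDD case. The function $e_h$ has mean zero and variance one, and $S$ is a uniform sign.

The first term of (2) equals $-c'|E\{f(X)S\}|^2$, where $c'=\kappa(y_+,y_-)/2$ for GMDD and $c'=1/8$ for FCCov. Hence, with $\tau=c'/4$ and $\Sigma=\operatorname{var}f(X)$,
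$$\mathcal E_h(f)=-\tau|E\{f(X)e_h\}|^2+\eta\|\Sigma-I_d\|_F^2.$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. Then
$$\mathcal E_h(f)\ge-\tau\sigma_1+\eta(\sigma_1-1)^2\ge\mathcal E^*:=-\tau-\tau^2/(4\eta).$$
Equality holds at $f_0=(\sqrt{1+\tau/(2\eta)}\,e_h,\zeta_2,\dots,\zeta_d)$. This map is bounded and $\lambda$-Hölder on the support of $X$, with constants independent of $\delta$. So Assumption 1 holds when $C_f$ and $\mathsf L$ are large enough.

Suppose that $h'$ is another such function and $E\{h(Z)h'(Z)\}\le0$. Then $\chi=E(e_he_{h'})$ lies in $[1/2,1-\sin^2\vartheta]$. The operator $\frac12(e_h\otimes e_h+e_{h'}\otimes e_{h'})$ has nonzero eigenvalues $\gamma_{1,2}=(1\pm\chi)/2$.

Let $g_1,g_2$ be its orthonormal eigenfunctions and put $z_i=E\{f(X)g_i\}$. Bessel's inequality gives $z_1z_1^\top+z_2z_2^\top\preceq\Sigma$. Hence $\sum_i\gamma_i|z_i|^2\le\sum_{i\le\min(2,d)}\gamma_i\sigma_i$. Minimizing over the $\sigma_i$ yields, for every $f$,
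$$\frac{\mathcal E_h(f)+\mathcal E_{h'}(f)}2-\mathcal E^*\ge\frac{\tau^2(1-\gamma_1^2-\gamma_2^2)}{4\eta}=\frac{\tau^2(1-\chi^2)}{8\eta}\gtrsim\delta^{2\lambda}.\tag{5}$$

**Lemma 2.** *Let $\mu_\pm$ be finitely supported laws on $\mathcal Z$ whose supports are at least $\delta$ apart. Let $\mathsf P_\pm$ be the law of the design and measurements of one curve drawn from $\mu_\pm$, under a common admissible error mechanism. If $\mathrm{TV}(\mathsf P_+,\mathsf P_-)\le1/(2n)$, then $\mathcal R_{n,N}\gtrsim\min(\delta,1)^{2\lambda}$.*

*Proof.* Take $Z\sim(\mu_++\mu_-)/2$, and let $h=\pm1$ on the support of $\mu_\pm$. Reveal the signs $\zeta_a$, so that measurements of $X$ are equivalent to measurements of $Z$. Given these signs, the laws of one subject under $h$ and $-h$ differ on $\{S=s\}$ by $\frac14s\zeta_0\sin\vartheta\,(\mathsf P_+-\mathsf P_-)$. The two samples are therefore within total variation $1/2$. Le Cam's two-point inequality and (5) finish the proof. ∎

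### E.2 Separated laws with equal moments

We use a dimension count. Suppose a finite set has more points than the dimension of a function space containing the constants. Then some nonzero signed measure on the set annihilates that space. Its normalized positive and negative parts have disjoint supports and give equal integrals to every function in the space. We apply this in two ways.

*Cubes.* By comparing volumes, $[-1,1]^m$ contains at least $(3\xi)^{-m}$ points that are $\xi\sqrt m$ apart. For $\xi=m/\{9(m+k)\}$, this number exceeds $\binom{m+k}m$. So there are two laws on the cube with equal moments up to degree $k$ and supports $\xi\sqrt m$ apart.

*Signs.* For $J\ge1$, put $s=\lfloor J/10\rfloor$ and $v_s=\sum_{i\le s}\binom Ji$. The entropy bound gives $v_s\le2^{0.47J}$. Greedy selection gives at least $2^J/v_s>v_s$ points of $\{\pm1\}^J$ at pairwise Hamming distance greater than $s$. Polynomials of degree at most $s$ on $\{\pm1\}^J$ form a space of dimension $v_s$. So there are laws $\nu_\pm$ that agree on every set of at most $s$ coordinates and whose supports are at Hamming distance greater than $J/10$.

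**Lemma 3.** *Let $j_0,J,K\ge1$ be integers, put $k=\lceil10K/J\rceil$, and let $c_0>0$ be small enough. There are finitely supported laws $\mu_\pm$ on $\mathcal Z$ whose wavelet coefficients have equal moments up to total degree $K$. Their support points satisfy $\|z\|_\infty\lesssim c_02^{-j_0\alpha}$, and the distance between the supports is at least a constant times*
$$c_0\sqrt J\min_{j_0\le j<j_0+J}\frac{2^{-j\alpha}m_j}{m_j+k}.\tag{6}$$

*Proof.* At each of the $J$ levels, apply the cube construction to the coefficients $|u_{ji}|\le c_02^{-j\alpha}m_j^{-1/2}$, obtaining laws $\mu_{j,\pm}$. Draw signs $(\omega_j)$ from $\nu_\pm$, and then draw the levels independently from $\mu_{j,\omega_j}$. Call the resulting laws $\mu_\pm$.

A monomial of total degree at most $K$ has degree above $k$ in fewer than $J/10$ levels. Its conditional mean therefore depends on at most $s$ signs, so its means under $\mu_+$ and $\mu_-$ agree. Points in the two supports come from sign vectors that differ at more than $J/10$ levels, which gives (6). The uniform bound and membership in $\mathcal Z$ follow from the wavelet properties. ∎

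### E.3 The term $a_N$

Choose a level $j\ge1$ with $m_j\asymp N$, large enough that any $N$ points meet at most $m_j/10$ of its wavelets. Apply the sign construction in dimension $m_j$ to
$$z=c_02^{-j\alpha}m_j^{-1/2}\sum_i\omega_i\psi_{ji}.$$
Given the design, the measurements depend on at most $m_j/10$ signs. Thus $\mathsf P_+=\mathsf P_-$ under Gaussian errors. The supports are at distance $\gtrsim N^{-\alpha}$, and Lemma 2 gives the term $N^{-\alpha}$ in both models.

Under (C), we may let each measurement of $z$ take the values $\pm\sigma$ with mean $z(t)$, provided $\|z\|_\infty\le\sigma$. Given the design, each outcome probability is a polynomial of degree at most $N$ in the coefficients of $z$. Lemma 3 with $K=N$ and small $c_0$ therefore gives $\mathsf P_+=\mathsf P_-$.

For $\alpha>1$, take $j_0=J=1$, so that (6) is of order $1/N$. For $\alpha=1$, take $j_0=1$ and $J=1+\lfloor\frac12\log_2N\rfloor$. Then $m_j\lesssim k\asymp N/J$, and (6) is of order $J^{3/2}/N$.

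### E.4 The term $b_{n,N}$

We first prove the bound $\ell^{-2\alpha\lambda}$. Choose a level with $m_j\asymp\ell$ large enough. The cube packing gives at least $2n$ points of $\mathcal Z$ at pairwise distance $\gtrsim\ell^{-\alpha}$. Let $Z$ be uniform on them, and give the values of $h$ independent uniform sign priors.

Reveal the complete curves. Let $h'$ reverse $h$ at every point that was not sampled. This operation preserves the posterior, and $E\{h(Z)h'(Z)\}\le0$ because at most half of the points were sampled. By (5), the posterior risk is $\gtrsim\ell^{-2\alpha\lambda}$.

It remains to treat $y=\ell^{2\alpha+1}/N\ge1$. Use Gaussian errors and the laws of Lemma 3. Given the design, put $\mathbf z=(z(t_\nu)/\sigma)_{\nu\le N}$. Then $|\mathbf z|^2\le\Xi=Cc_0^2N2^{-2\alpha j_0}$.

Write $\mu=\mu_+-\mu_-$ and $q=e\Xi/K$. Apply Cauchy–Schwarz under the law of pure noise. If $q\le1/2$, the conditional total variation distance satisfies
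$$4\,\mathrm{TV}^2\le\iint e^{\mathbf z^\top\mathbf z'}\,d\mu(z)\,d\mu(z')\le4\sum_{i>K}\frac{\Xi^i}{i!}\le4q^K,$$
because the terms of degree at most $K$ vanish.

Put $\Theta=K2^{2\alpha j_0}/N$. If $\Theta\gtrsim1$, a small constant $c_0$ ensures that $q\le1/(2+\Theta)$. Lemma 2 then applies as soon as
$$K\log(2+\Theta)\ge4\ell.\tag{7}$$
Each of the following choices has $\Theta\gtrsim1$ and satisfies (7) for a large constant $C$. We fix $C$ first and $c_0$ second.

1. If $\alpha<1$, take $J=1$, $2^{j_0}\asymp\ell/\Lambda$ and $K=\lceil C\ell/\Lambda\rceil$. Then $\Theta\gtrsim y\Lambda^{-2\alpha-1}\gtrsim y^{1/2}$, and (6) is of order $(\Lambda/\ell)^\alpha$.

2. If $\alpha=1$, take $J=1+\lfloor\frac18\log_2y\rfloor\asymp\Lambda$, $2^{j_0}\asymp\ell y^{-1/4}$ and $K=\lceil C\ell/\Lambda\rceil$. Then $\Theta\gtrsim y^{1/2}/\Lambda\gtrsim y^{1/4}$. Also $m_j\lesssim\ell y^{-1/8}\lesssim k\asymp\ell/\Lambda^2$, so (6) is of order $\sqrt J/k\asymp\Lambda^{5/2}/\ell$.

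3. If $\alpha>1$ and $N\ge\ell$, take $J=1$, $2^{j_0}\asymp(N/\ell)^{1/(2\alpha)}\le\ell$ and $K=\lceil C\ell\rceil$. Then $\Theta\gtrsim1$, and (6) is of order $\ell^{-1}(\ell/N)^{(\alpha-1)/(2\alpha)}$.

4. If $\alpha>1$ and $N<\ell$, take $J=j_0=1$ and $K=\lceil C\ell/\log(1+\ell/N)\rceil$. Then $\Theta\gtrsim(\ell/N)^{1/2}$, and (6) is of order $\ell^{-1}\log(1+\ell/N)$.

The largest of the bounds in E.3 and E.4 is of order $(a_N+b_{n,N})^{2\lambda}$. This completes the proof of Theorem 1. ∎
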